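# Parameter estimation rates for sparse Gaussian graphical models with equality constraints, with an application to factorial dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Equality constraints on the concentration matrix allow a Gaussian graphical model to pool information across the edges of a dynamic network. The available bound for the squared error of the parameter vector nevertheless grows with the sum of the sizes of the active equality classes. In this paper, we replace that sum by the sum $h$ of their reciprocals. We assume $N$ independent centred Gaussian observations, a known system of $M$ classes and known eigenvalue bounds. We construct an estimator whose squared error is at most of order
$$\frac{h\log(eM)}{N}\left(1+\frac{\nu^2\log(eM)}{Nw_{\min}}\right),$$
where $\nu$ is the spectral radius of the true sparsity pattern and $w_{\min}$ is the smallest class size. No condition on irrepresentability, signal strength or sample size is needed. When $Nw_{\min}\ge\nu^2\log(eM)$, the bound is optimal up to the logarithm for every system of classes and every support. For a second-order factorial model, in an explicit range of dimensions, the whole bound is minimax up to constants, so its second factor cannot be removed. The estimator involves a combinatorial search. A polynomial-time algorithm attains the order $h\log(eK)/N$ when $N\gtrsim d^2\log^2(eK)$, for $K$ variables and at most $d$ non-zero entries per row.

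## 1 Introduction

Time-course genomic experiments measure many genes at many time points, usually with very few replicates. A network can be estimated from such data only if its edges share information. The factorial Gaussian graphical model (fGGM) of Wit and Abbruzzo (2015) achieves this by forcing groups of entries of the concentration matrix to be equal. It belongs to the family of Gaussian graphical models (GGMs) with symmetry restrictions of Højsgaard and Lauritzen (2008).

Suppose that there are $K$ variables and $M$ parameters, that the $m$th parameter occupies $w_m$ entries, and that $\mathscr S$ indexes the $k$ non-zero parameters. Following Rothman et al. (2008), Vinciotti et al. (2016, Theorem 1) state that, under bounded eigenvalues, their structured graphical lasso satisfies
$$\|\hat\theta-\theta^\star\|_2^2=O_p\left(\frac{(K+s)\log\overline K}{N}\right),\qquad s=\sum_{m\in\mathscr S}w_m. \tag{1}$$
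Here $\overline K$ is the largest number of variables involved in one class, and the argument requires the rate to tend to zero. We show in Section 3 that the factor $\log\overline K$ is too small in general, so we read (1) with $\log K$ in its place. The more important limitation is that (1) deteriorates as the classes grow. A parameter repeated $w_m$ times ought to contribute about $1/(Nw_m)$ to the error.

Existing results recover part of this gain. The theory of decomposable penalties (Negahban et al., 2012), used with weights $\sqrt{w_m}$ and a spectral side constraint (Loh and Wainwright, 2015), leads to a squared Frobenius error of order $k\log M/N$. This gives the benchmark
$$\|\hat\theta-\theta^\star\|_2^2=O_p\left(\frac{k\log M}{Nw_{\min}}\right). \tag{2}$$
Dagan et al. (2021) obtain Frobenius bounds of a similar kind for Ising models observed only once. For constraints generated by a permutation group, Shah and Chandrasekaran (2012) derive entrywise rates governed by the smallest orbits and combine them with the irrepresentability analysis of Ravikumar et al. (2011). Li et al. (2020) consider the different problem of selecting the constraints.

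A bound such as (2) charges every parameter the variance of the least replicated one. This is costly in factorial models, where class sizes range from one to the order of $p^2T$ for $p$ genes and $T$ time points. The difficulty in doing better is that the errors made in many large classes can accumulate in a few small ones.

In this paper, we control this accumulation for arbitrary known equality constraints, under eigenvalue bounds alone. In Section 2, we introduce an estimator and prove our main result. In the regime of (1), it replaces $\sum_{\mathscr S}w_m$ by $\sum_{\mathscr S}1/w_m$, and at every sample size it is at least as good as (2). We also give a polynomial-time algorithm, which needs an additional condition on the sample size. In Section 3, we derive lower bounds for general constraints. Finally, in Section 4, we apply the results to fGGMs and exhibit a model for which both terms of our bound are sharp.

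## 2 Network model and estimation

### 2.1 GGM with symmetry restrictions

Let $Y_1,\dots,Y_N$ be independent $N_K(0,\Sigma^\star)$ vectors, and put $S=N^{-1}\sum_iY_iY_i^\top$ and $W=S-\Sigma^\star$. The model is
$$\Theta^\star=(\Sigma^\star)^{-1}=\sum_{m=1}^M\theta_m^\star T_m .$$
The $T_m$ are known, non-zero, symmetric zero–one matrices with disjoint supports, and the diagonal ones sum to the identity. The size of class $m$ is $w_m=\|T_m\|_F^2$. The smallest and largest sizes are $w_{\min}$ and $w_{\max}$.

The matrices $B_m=T_m/\sqrt{w_m}$ form an orthonormal basis of their span $\mathcal L$. We write $\mathcal L_{\mathscr I}$ for the span of $\{B_m:m\in\mathscr I\}$. The coordinates of $A\in\mathcal L$ are $A[m]=\operatorname{tr}(AB_m)$, so that $\Theta^\star[m]=\sqrt{w_m}\,\theta_m^\star$. The number of non-zero coordinates is $|A|_0$, and $\|\cdot\|$ is the spectral norm.

Our only assumption on $\Sigma^\star$ is the eigenvalue condition used for (1). For a known constant $b\ge2$,
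$$b^{-1}I\preceq\Sigma^\star\preceq bI. \tag{3}$$
Throughout, $c$ and $C$ denote positive constants that depend only on $b$.

### 2.2 An estimator based on pairwise comparisons

The Frobenius loss is a sum over classes. If we could minimize it, the error in one class would not affect the others. It is not observable, but the losses of two symmetric matrices can be compared through
$$\Gamma(\Theta,\Omega)=\operatorname{tr}\{(\Theta-\Omega)\Omega S\Theta\}-\tfrac12\|\Theta\|_F^2+\tfrac12\|\Omega\|_F^2 .$$
Transposing inside the trace shows that $\Gamma(\Omega,\Theta)=-\Gamma(\Theta,\Omega)$. Write $\Omega=\Theta^\star+U$ and $\Theta=\Omega+V$. Since $\Omega\Sigma^\star\Theta=\Theta^\star+2U+V+U\Sigma^\star(U+V)$, we have
$$\Gamma(\Theta,\Omega)=\tfrac12\|\Theta-\Theta^\star\|_F^2-\tfrac12\|\Omega-\Theta^\star\|_F^2+\operatorname{tr}\{VU\Sigma^\star(U+V)\}+\operatorname{tr}(\Theta V\Omega W). \tag{4}$$
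Thus the comparison is unbiased when either matrix is the true one, however distant the other may be.

Fix $\alpha\in(0,1)$ and set
$$L=\log(eM/\alpha),\qquad \rho^2=aL/N,\qquad D(V)=\|V\|_F^2+\rho^2|V|_0,$$
where $a\ge1$ is a constant. On the set $\mathcal P=\{\Theta\in\mathcal L:(2b)^{-1}I\preceq\Theta\preceq2bI\}$, define
$$\Psi(\Theta)=\sup_{\Omega\in\mathcal P}\left\{\Gamma(\Theta,\Omega)+\rho^2(|\Theta|_0-|\Omega|_0)-\tfrac18D(\Theta-\Omega)\right\}.$$
Our estimator is any $\widehat\Theta=\sum_m\hat\theta_mT_m\in\mathcal P$ such that
$$\Psi(\widehat\Theta)\le\inf_{\mathcal P}\Psi+(NK)^{-2}. \tag{5}$$
A measurable choice exists because the criterion is semialgebraic. Minimizing the worst outcome of antisymmetric comparisons is the principle behind the $\rho$-estimators of Baraud et al. (2017), which target the Hellinger loss.

### 2.3 Finite-sample properties

Let $\mathscr S=\{m:\theta_m^\star\ne0\}$ and $k=|\mathscr S|$, and let $A^\star=\sum_{m\in\mathscr S}T_m$ be the sparsity pattern of $\Theta^\star$. Define
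$$h=\sum_{m\in\mathscr S}\frac1{w_m},\qquad \nu=\|A^\star\|,\qquad q=\sum_{m\in\mathscr S}\min\left(1,\frac{\nu^2L}{Nw_m}\right).$$
If $d$ is the largest number of non-zero entries in a row of $\Theta^\star$, then $1\le\nu\le\min(d,\sqrt s)$. The spectral norm of the sparsity pattern also appears in the rates of Sun et al. (2017) for unconstrained models. The estimator (5) does not use any of these quantities.

**Theorem 1.** *There are constants $a$ and $C$, depending only on $b$, such that under assumption (3), for every $N\ge1$, the estimator (5) satisfies with probability at least $1-\alpha$*
$$\|\hat\theta-\theta^\star\|_2^2\le\frac{CL}{N}\left(h+\frac q{w_{\min}}\right)\le\frac{ChL}{N}\left\{1+\frac{\min(\nu^2L/N,\;w_{\max})}{w_{\min}}\right\}. \tag{6}$$
*On the same event, $\|\widehat\Theta-\Theta^\star\|_F^2\le CkL/N$, and all but at most $Cq$ of the $M$ parameters satisfy*
$$|\hat\theta_m-\theta_m^\star|\le C\sqrt{\frac{L}{Nw_m}}\;\mathbf 1\{m\in\mathscr S\}. \tag{7}$$

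*Proof.* Put $\varepsilon=1/(128b)$ and
$$R=\rho^2\sum_{m\in\mathscr S}\min\left(1,\frac{\nu^2\rho^2}{w_m}\right),\qquad \mathscr H=\left\{m\in\mathscr S:\frac{\nu^2\rho^2}{w_m}\le\varepsilon^2\right\}.$$
From these definitions, $\rho^2\ge1/N$ and $w_m\le K^2$, we have
$$(NK)^{-2}\le R\le a\rho^2q,\qquad \rho^2|\mathscr S\setminus\mathscr H|\le\frac R{\varepsilon^2},\qquad \nu^2\rho^4\sum_{m\in\mathscr H}\frac1{w_m}\le R. \tag{8}$$
Consider the box $\mathcal U=\{U\in\mathcal L_{\mathscr H}:\max_m|U[m]|\le4\rho\}$. We shall show that $\widehat\Theta-\Theta^\star=U+V$ with $U\in\mathcal U$ and $D(V)\le CR$. Until $a$ is fixed in Step 2, no constant depends on it.

*Step 1: the deterministic remainder in (4).* Let $\emptyset\ne\mathscr I\subseteq\mathscr S$, and let $U\in\mathcal L_{\mathscr I}$ have coordinates at most $r$ in absolute value. We claim that
$$\|U\|\le\frac{\nu r}{\min_{m\in\mathscr I}\sqrt{w_m}},\qquad \|U^2\|_F^2\le\nu^2r^4\sum_{m\in\mathscr I}\frac1{w_m}. \tag{9}$$
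The entries of $U$ in class $m$ are at most $r/\sqrt{w_m}$ in absolute value, so entrywise comparison with $A^\star$ gives the first bound. For the second, let $X_{ij}=U_{ij}^2$ and observe that
$$U_{ij}U_{jl}U_{ln}U_{ni}\le\tfrac12\left(X_{ij}A^\star_{jl}X_{ln}A^\star_{ni}+A^\star_{ij}X_{jl}A^\star_{ln}X_{ni}\right).$$
Summing over the four indices gives $\operatorname{tr}U^4\le\operatorname{tr}(XA^\star XA^\star)\le\nu^2\sum_{ij}U_{ij}^4$, which proves (9).

For $U\in\mathcal U$, (8) and (9) give $\|U\|\le4\varepsilon=1/(32b)$ and $\|U^2\|_F\le16\sqrt R$. In particular, $\Theta^\star+U\in\mathcal P$. Since $0\preceq U\Sigma^\star U\preceq bU^2$, every symmetric $V$ satisfies
$$|\operatorname{tr}\{VU\Sigma^\star(U+V)\}|\le16b\sqrt R\,\|V\|_F+\tfrac1{32}\|V\|_F^2\le\tfrac1{16}\|V\|_F^2+CR. \tag{10}$$

*Step 2: the random remainder in (4).* We divide $\mathscr H$ according to class size. Let $w_\circ=\min_{m\in\mathscr H}w_m$ and $G=1+\lceil\log_4M\rceil\le2L$. For $1\le g<G$, put
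$$\mathscr H_g=\{m\in\mathscr H:4^{g-1}w_\circ\le w_m<4^gw_\circ\},$$
and let $\mathscr H_G$ contain the rest of $\mathscr H$. Set $k_g=|\mathscr H_g|$ and $\eta_g=2^{1-g}\nu\rho/\sqrt{w_\circ}$. If $\mathscr H$ is empty, take $G=0$ instead.

By (9), the component $U_g\in\mathcal L_{\mathscr H_g}$ of any $U\in\mathcal U$ has $\|U_g\|\le4\eta_g$, and $\sum_g\eta_g\le2\varepsilon$. For $g<G$ and $m\in\mathscr H_g$, we have $\eta_g^2\le4\nu^2\rho^2/w_m$. Also $k_G\eta_G^2\le\nu^2\rho^2/w_\circ$, because $4^{G-1}\ge M$. Hence $\rho^2\sum_gk_g\eta_g^2\le5R$ by (8). The Cauchy–Schwarz inequality and $G/N\le2\rho^2$ now give
$$\left(\sum_{g=1}^G\eta_g\sqrt{k_g/N}\right)^2\le\frac GN\sum_{g=1}^Gk_g\eta_g^2\le10R. \tag{11}$$

For each non-empty $\mathscr I\subseteq\{1,\dots,M\}$, with $j=|\mathscr I|$, consider the spaces
$$\mathcal A_0=\mathcal L_{\mathscr I}+\mathbb R\Theta^\star,\qquad \mathcal A_g=\mathcal L_{\mathscr H_g}\quad(1\le g\le G).$$
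Apply Lemma A.2 of the Appendix to every ordered pair of these spaces, with $\mathcal V=\mathcal L_{\mathscr I}$ and $x=6jL$. As $2(G+1)^2\le18L^2\le e^{3L}$, the probability that any application fails is at most
$$\sum_{j\ge1}2(G+1)^2M^je^{-6jL}\le\sum_{j\ge1}e^{-2jL}\le\alpha .$$
We work from now on with the event that none fails.

Take $U\in\mathcal U$, $\Omega=\Theta^\star+U$ and $\Theta\in\mathcal P$ with $V=\Theta-\Omega\ne0$. Let $\mathscr I$ be the support of $V$, and note that $\|V\|\le2b$. In the decompositions
$$\Theta=(\Theta^\star+V)+\sum_{g=1}^GU_g,\qquad \Omega=\Theta^\star+\sum_{g=1}^GU_g,$$
the term belonging to $\mathcal A_g$ has norm at most $c_g$, where $c_0=3b$ and $c_g=4\eta_g$ for $g\ge1$. These bounds sum to at most $4b$. Let $\tau_g^2=(\dim\mathcal A_g+6jL)/N$. By (11),
$$\tau:=\sum_{g=0}^Gc_g\tau_g\le4b\sqrt{8jL/N}+4\sqrt{10R}.$$
Summing the bound of Lemma A.2 over all pairs of terms, we obtain
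$$|\operatorname{tr}(\Theta V\Omega W)|\le56b\left(8b\tau\|V\|_F+2b\tau^2\right)\le\tfrac1{16}\|V\|_F^2+C_1\left(\frac{|V|_0L}{N}+R\right), \tag{12}$$
where $C_1\ge1$ depends only on $b$. We fix $a=8C_1$.

Define the ideal criterion $Q(\Theta)=\frac12\|\Theta-\Theta^\star\|_F^2+\rho^2|\Theta|_0$. By (4), (10) and (12), for all $\Theta\in\mathcal P$ and $\Omega\in\Theta^\star+\mathcal U$,
$$\left|\Gamma(\Theta,\Omega)+\rho^2(|\Theta|_0-|\Omega|_0)-Q(\Theta)+Q(\Omega)\right|\le\tfrac18D(\Theta-\Omega)+CR. \tag{13}$$
By antisymmetry, (13) also holds for $\Theta\in\Theta^\star+\mathcal U$ and $\Omega\in\mathcal P$.

*Step 3: the infimum of $\Psi$.* Obtain $\Theta^\circ$ from $\Theta^\star$ by setting to zero the coordinates $m\in\mathscr H$ for which $|\Theta^\star[m]|\le\sqrt2\rho$. Then $\Theta^\circ\in\Theta^\star+\mathcal U$. The function $Q$ is a sum of non-negative terms, one for each coordinate. The matrix $\Theta^\circ$ minimizes each term, except possibly those indexed by $\mathscr S\setminus\mathscr H$, which equal $\rho^2$. Hence $Q(\Theta^\circ)\le\min_{\mathcal L}Q+CR$ by (8). Inequality (13) gives $\Psi(\Theta^\circ)\le CR$, and therefore
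$$\Psi(\widehat\Theta)\le CR. \tag{14}$$

*Step 4: decomposition of the error.* Let $U$ retain those coordinates of $\widehat\Theta-\Theta^\star$ that are indexed by $\mathscr H$ and are at most $4\rho$ in absolute value. Let $V$ retain all the others. Taking $\Omega=\Theta^\star+U$ in the definition of $\Psi$ and using (13), we find
$$\begin{aligned}\Psi(\widehat\Theta)+CR&\ge Q(\widehat\Theta)-Q(\Omega)-\tfrac14D(V)\\&=\sum_{m:V[m]\ne0}\left[\tfrac14V[m]^2-\tfrac14\rho^2+\rho^2\left(\mathbf 1\{\hat\theta_m\ne0\}-\mathbf 1\{m\in\mathscr S\}\right)\right].\end{aligned}$$
We compare each summand with $\frac18(V[m]^2+\rho^2)$.

- If $m\notin\mathscr S$, the summand equals $\frac14V[m]^2+\frac34\rho^2$, which is larger.
- If $m\in\mathscr H$, it is at least $\frac14V[m]^2-\frac54\rho^2$. This is also larger, because $V[m]^2>16\rho^2$.
- If $m\in\mathscr S\setminus\mathscr H$, it falls short by at most $\frac{11}8\rho^2$.

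It follows from (8) and (14) that $D(V)\le CR\le C\rho^2q$.

Since $U$ and $V$ have disjoint supports,
$$\|\hat\theta-\theta^\star\|_2^2=\sum_m\frac{U[m]^2+V[m]^2}{w_m}\le16\rho^2h+\frac{C\rho^2q}{w_{\min}} .$$
This is the first inequality in (6). The second follows from $q\le h\nu^2L/N$ and $q\le k\le hw_{\max}$. Similarly, $\|\widehat\Theta-\Theta^\star\|_F^2\le16\rho^2k+C\rho^2q\le C\rho^2k$. Finally, (7) holds whenever $V[m]=0$, and $|V|_0\le D(V)/\rho^2\le Cq$. □

The theorem gives the rate
$$\|\hat\theta-\theta^\star\|_2^2\le\frac{CL}{N}\sum_{m\in\mathscr S}\frac1{w_m} \tag{15}$$
whenever $Nw_{\min}\ge\nu^2L$, and also whenever $w_{\max}/w_{\min}$ is bounded. Because $\nu^2\le s$ and $M\le K^2$, the first condition covers the whole regime $(K+s)\log K=o(N)$. It also covers models with $K$ far larger than $N$. At every sample size, $h+q/w_{\min}\le2k/w_{\min}$, so (6) implies the benchmark (2).

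### 2.4 A thresholded Newton algorithm

We do not know how to compute (5) in polynomial time. With more replicates, the rate (15) can be reached efficiently, with $L'=\log(eK/\alpha)$ in place of $L$.

The algorithm starts from the CLIME estimator of Cai et al. (2011), symmetrized as in Yuan (2010). It then alternates thresholding with the map $\Omega\mapsto2\Omega-\Omega S\Omega$. This map is Newton's step for matrix inversion, which Janková and van de Geer (2015) used to de-sparsify the graphical lasso.

Let $J=\lceil\log_2(2K)\rceil$. Take disjoint batches of observations of sizes
$$N_0=\lfloor N/4\rfloor,\qquad N_t=\lfloor N(J^{-1}+2^{t-J})/4\rfloor\quad(1\le t\le J),$$
which sum to at most $N$, and let $S_t$ be their empirical covariance matrices. Put $\kappa=1/(8b)$ and $\rho_t=a'\sqrt{L'/N_t}$ for a constant $a'$. Write $\operatorname{soft}(x;r)=\operatorname{sign}(x)(|x|-r)_+$.

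> **Algorithm 1**
>
> 1. For $i=1,\dots,K$, let $\omega_i$ minimize $\|\omega\|_1$ subject to $\|S_0\omega-e_i\|_\infty\le\rho_0$. Return zero if one of these programs is infeasible.
> 2. Let $\Theta_0$ be a symmetric matrix nearest to $(\omega_1,\dots,\omega_K)$ in the maximum column-sum norm. Set $\mathcal K=\{\Omega=\Omega^\top:\|\Omega-\Theta_0\|\le\kappa\}$.
> 3. For $t=1,\dots,J$, let $\Omega_t$ be the Frobenius projection of $\Theta_{t-1}$ on $\mathcal K$, and set
> $$\Theta_t=\sum_m\operatorname{soft}\left(\operatorname{tr}\{B_m(2\Omega_t-\Omega_tS_t\Omega_t)\};\rho_t\right)B_m .$$
> 4. Return the parameter vector $\tilde\theta$ of $\Theta_J$.

The first two steps are linear programs. Each projection amounts to clipping the eigenvalues of $\Theta_{t-1}-\Theta_0$.

**Theorem 2.** *There are constants $a'$, $C_0$ and $C$, depending only on $b$, with the following property. If (3) holds and $N\ge C_0d^2L'^2$, then $\|\tilde\theta-\theta^\star\|_2^2\le ChL'/N$ with probability at least $1-\alpha$.*

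*Proof.* For $C_0$ large, every batch has $N_t\ge N/(8J)\ge6L'$. Let $W_t=S_t-\Sigma^\star$. For a fixed matrix $A$, apply Lemma A.2 with $\mathcal A_1=\mathcal A_2=\mathbb RI$, $\mathcal V=\mathbb R(A+A^\top)$ and $x=5L'$. It gives $|\operatorname{tr}(AW_t)|\le C\|A\|_F\sqrt{L'/N_t}$, except with probability $2e^{-5L'}$.

The matrix $\Omega_t$ is independent of $S_t$. A union bound over at most $(J+2)K^2$ matrices therefore shows that, for $a'$ large, the following hold with probability at least $1-\alpha$:

- all entries of $W_0$ and $W_0\Theta^\star$ are at most $\rho_0$ in absolute value;
- $|\operatorname{tr}(B_m\Omega_tW_t\Omega_t)|\le\rho_t$ for all $m$ and all $t\ge1$ such that $\|\Omega_t\|\le2b$.

We work on this event. We also take $C_0$ so large that $64bd\rho_t\le\kappa$ for every $t$, which is possible because $J\le CL'$.

The $i$th column of $\Theta^\star$ is feasible in step 1. Hence $\delta=\omega_i-\Theta^\star e_i$ satisfies $\|\delta\|_1\le2\sqrt d\|\delta\|_2$ and $\|S_0\delta\|_\infty\le2\rho_0$. It follows that
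$$\frac{\|\delta\|_1^2}{4bd}\le\delta^\top\Sigma^\star\delta\le2\rho_0\|\delta\|_1+\rho_0\|\delta\|_1^2,$$
so $\|\delta\|_1\le16bd\rho_0$. The column-sum norm dominates the spectral norm of a symmetric matrix, and thus $\|\Theta_0-\Theta^\star\|\le32bd\rho_0\le\kappa/2$. Consequently $\|\Omega_t-\Theta^\star\|\le3\kappa/2$ and $\|\Omega_t\|\le2b$ for all $t\ge1$.

Let $\mathcal U_t=\{U\in\mathcal L_{\mathscr S}:\max_m|U[m]|\le2\rho_t\}$. By (9), its elements have norm at most $\kappa/2$, so $\Theta^\star+\mathcal U_t\subseteq\mathcal K$. Let $r_t$ be the Frobenius distance from $\Theta_t$ to $\Theta^\star+\mathcal U_t$. Projection on $\mathcal K$ cannot increase this distance. We may therefore write $\Delta=\Omega_t-\Theta^\star=U+V$ with $U\in\mathcal U_{t-1}$ and $\|V\|_F\le r_{t-1}$. Now
$$2\Omega_t-\Omega_tS_t\Omega_t=\Theta^\star-\Omega_tW_t\Omega_t-\Delta\Sigma^\star\Delta .$$
Without the last term, thresholding would produce an element of $\Theta^\star+\mathcal U_t$. Thresholding is 1-Lipschitz and the $B_m$ are orthonormal. Using (9), we obtain
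$$r_t\le\|\Delta\Sigma^\star\Delta\|_F\le b\|U^2\|_F+b(\|\Delta\|+\|U\|)\|V\|_F\le\rho_{t-1}\sqrt h+\tfrac14r_{t-1}.$$

Since $\rho_t^2\le C2^{J-t}L'/N$, iteration gives $r_J\le4^{-J}r_0+C\sqrt{hL'/N}$. Moreover, $r_0\le CK^{3/2}\sqrt{L'/N}$ and $4^{-J}\le K^{-2}$. We also have $h\ge1/K$, because $\mathscr S$ contains a diagonal class. Thus $r_J\le C\sqrt{hL'/N}$, and the result follows from $\|\tilde\theta-\theta^\star\|_2\le2\rho_J\sqrt h+r_J$. □

## 3 Lower bounds for general equality constraints

The aim of this section is to show that reciprocal class sizes are the correct measure of difficulty. The argument is the usual combination of the methods of Assouad and Fano.

**Proposition 3.** *Let $\mathscr G_1,\dots,\mathscr G_n$ be disjoint non-empty sets of classes, where all classes in $\mathscr G_i$ have size $w_{(i)}$. Put*
$$\delta_i^2=\frac{\log(2|\mathscr G_i|)}{16b^2Nw_{(i)}} .$$
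*Suppose that all the matrices $\Theta=I+\sum_i\sigma_i\delta_iT_{m_i}$, with $m_i\in\mathscr G_i$ and $\sigma_i=\pm1$, satisfy $\|\Theta-I\|\le1/2$, so that (3) holds. Then, for every estimator $\check\theta$, one of these matrices gives*
$$P_\Theta\left(\|\check\theta-\theta\|_2^2\ge\tfrac1{16}\sum_i\delta_i^2\right)\ge\tfrac14 .$$

*Proof.* Draw the pairs $(m_i,\sigma_i)$ independently and uniformly. For two models satisfying (3) whose concentration matrices differ by $\Delta$, the two Kullback–Leibler divergences between the samples sum to
$$\tfrac N2\operatorname{tr}(\Delta\Sigma_1\Delta\Sigma_2)\le\tfrac12Nb^2\|\Delta\|_F^2 .$$
Given all pairs except the $i$th, the remaining $2|\mathscr G_i|$ hypotheses therefore have divergences at most $\frac18\log(2|\mathscr G_i|)$. Any guess of $(m_i,\sigma_i)$ is then wrong with probability at least $3/8$. This follows from Fano's inequality if $|\mathscr G_i|\ge2$, and from Pinsker's inequality otherwise.

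Guess the hypothesis nearest to $\check\theta$ on the coordinates $\mathscr G_i$. A wrong guess implies a squared error of at least $\delta_i^2/2$ on these coordinates. The proportion of wrong guesses, weighted by $\delta_i^2$, lies in $[0,1]$ and has mean at least $3/8$. It is thus at least $1/8$ with probability at least $1/4$. □

As a first application, fix any system of classes and any support $\mathscr S$ that contains the diagonal classes and satisfies $Nw_{\min}\ge\nu^2$. Take the $\mathscr G_i$ to be the singletons of $\mathscr S$. By (9), Proposition 3 applies and gives the lower bound $ch/N$. Hence, even with knowledge of the support, (15) cannot be improved by more than the factor $L$.

As a second application, consider the model without equality constraints, with $K=2n$ and $N\ge K\log K$. Let $\mathscr G_i$ consist of the edges from vertex $i$ to the vertices $n+1,\dots,2n$. The perturbations have Frobenius norm below $1/2$, and Proposition 3 gives the lower bound $cK\log K/N$. Here $s=2K$ and $\overline K=2$, so (1) would give $O_p(K/N)$. Therefore no estimator satisfies (1) as stated when $K\to\infty$. Its derivation needs a union bound over the classes, which explains the factor $\log M$ in Theorem 1.

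## 4 Factorial models for dynamic networks

In an fGGM, the variables are indexed by pairs $(i,t)$ of a gene $i\le p$ and a time $t\le T$, with $T\ge2$. At a given lag, a *constant* effect uses a single parameter. A *unit* effect uses one parameter for each gene or pair of genes, shared across time. An *interaction* effect leaves the entries unconstrained.

The model fitted to the *Neisseria meningitidis* data by Vinciotti et al. (2016) has unit effects at lags zero and one. All its classes have size between $T$ and $2T$, and $M\le2p^2$. Theorem 1 gives the squared error $O_p\{k\log(ep)/(NT)\}$. A single time course therefore suffices for consistency when $k\log(ep)=o(T)$, whereas (1) increases with $T$. For this balanced model, our rate agrees with (2).

The improvement over (2) appears when effects are mixed. Consider a persistent network with a few transient links. It has unit effects at lag zero and interaction effects at lag one, only a bounded number of the latter being non-zero. Suppose that $d$ is bounded, $T\ge p$ and $N\ge\log K$. Then $h=O(1)$, $k\asymp p$ and $w_{\min}=2$, and the three bounds compare as follows.

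| Bound | Order of $\lVert\hat\theta-\theta^\star\rVert_2^2$ |
|---|---|
| (1), with $\log K$ | $pT\log K/N$ |
| Benchmark (2) | $p\log K/N$ |
| Theorem 1 | $\log K/N$ |

We now show that the term $\nu^2L/(Nw_{\min})$ in (6) is necessary. Consider the fGGM with a constant diagonal, unit effects between distinct genes at lag one, interaction effects between distinct genes at lag two, and zeros elsewhere. Its classes have sizes $pT$, $2(T-1)$ and $2$. Let $\mathcal C_n$ be the set of its concentration matrices that satisfy (3) and have at most $2n$ non-zero parameters at lag one and at most $T$ at lag two.

**Theorem 4.** *Suppose that $T\ge3$, $n\ge T^2$, $p\ge101n^3$ and $NT\ge n\log p$, and put*
$$\psi=\frac{n\log p}{NT}\left(1+\frac{n\log p}{N}\right).$$
*For a constant $C_\alpha$ depending only on $\alpha$ and $b$, the estimator (5) satisfies*
$$\sup_{\Theta\in\mathcal C_n}P_\Theta\left(\|\hat\theta-\theta\|_2^2>C_\alpha\psi\right)\le\alpha .$$
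*Conversely, every estimator $\check\theta$ satisfies*
$$\sup_{\Theta\in\mathcal C_n}P_\Theta\left(\|\check\theta-\theta\|_2^2\ge c\psi\right)\ge\tfrac14 .$$

*Proof.* On $\mathcal C_n$ we have $h\le1/(pT)+n/(T-1)+T/2\le Cn/T$. The lag-one pattern is $Z\otimes P+Z^\top\otimes P^\top$, where $Z$ is the time shift and $\|P\|_F^2\le2n$. The lag-two pattern has Frobenius norm at most $\sqrt{2T}$. Hence $\nu\le1+2\sqrt{2n}+\sqrt{2T}\le C\sqrt n$. Since $M\le p^3$, the upper bound follows from (6).

For the lower bound, it suffices to treat the two terms of $\psi$ separately. Choose disjoint sets $\mathscr J_1,\dots,\mathscr J_n\subseteq\{3,\dots,p\}$, each of size $u=\lfloor(p-2)/n\rfloor$. Our assumptions give $u\ge100n^2$ and $p^{2/3}\le u\le p/2$.

For the first term, let $\mathscr G_i$ consist of the lag-one classes from gene 1 to the genes in $\mathscr J_i$. Each perturbation in Proposition 3 is a disjoint union of stars with $n$ edges, so its norm is $\sqrt n\,\delta_1\le1/2$. The proposition gives the lower bound $cn\log p/(NT)$.

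For the second term, we use a sparse mixture of the kind employed by Ren et al. (2015) for a single entry of a concentration matrix. Here one hidden vector confounds $T-2$ parameters at once. Put
$$\delta^2=\frac{\log u}{120NT},\qquad\beta=n\delta^2\le\frac1{120}.$$
Let $\gamma=(\gamma_3,\dots,\gamma_p)$ have one entry equal to $\delta$ in each $\mathscr J_i$, in independent uniform positions, and zeros elsewhere. For $\sigma=\pm1$, let $\Theta_{\sigma,\gamma}$ be the symmetric matrix with unit diagonal and entries
$$\Theta_{(1,t),(l,t+1)}=\gamma_l,\qquad\Theta_{(l,t),(2,t+1)}=\sigma\gamma_l,\qquad\Theta_{(1,t),(2,t+2)}=\sigma\beta$$
for $l\ge3$ and all admissible $t$, the other entries being zero.

This matrix is block diagonal. The variables $(1,T)$ and $(2,1)$ are isolated. For $t=1,\dots,T$, block $t$ consists of the variable $y_1$ at $(1,t-1)$, the variable $y_2$ at $(2,t+1)$ and the vector $x$ of genes $3,\dots,p$ at time $t$. A variable whose time index is out of range is read as zero. The quadratic form of the block is
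$$(1-\beta)(y_1^2+y_2^2)+\|x+(y_1+\sigma y_2)\gamma\|_2^2. \tag{16}$$
Also $\|\Theta_{\sigma,\gamma}-I\|\le\sqrt{2\beta}+\beta\le1/2$, so $\Theta_{\sigma,\gamma}\in\mathcal C_n$.

By (16), the $y$ variables are independent $N\{0,(1-\beta)^{-1}\}$, whatever the values of $\sigma$ and $\gamma$. Given these variables, $x\sim N\{-(y_1+\sigma y_2)\gamma,I\}$. Let $P_\sigma$ be the law of the sample averaged over $\gamma$. Let $P_0$ be the law obtained by replacing all vectors $x$ with independent standard normal vectors.

Let $\xi$ be the sum of $(y_1+\sigma y_2)^2$ over the $NT$ observed blocks. Its mean is at most $3NT$, so $\xi\le60NT$ except with probability $1/20$. Condition on values of the $y$ variables satisfying this inequality, and let $\gamma'$ be an independent copy of $\gamma$. The chi-squared divergence between the conditional laws under $P_\sigma$ and $P_0$ satisfies
$$1+\chi^2=E\exp(\xi\gamma^\top\gamma')=\left(1+\frac{e^{\xi\delta^2}-1}{u}\right)^n\le\exp(n/\sqrt u)\le e^{1/10}.$$
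The total variation distance between $P_\sigma$ and $P_0$ is thus at most $\frac1{20}+\frac12(e^{1/10}-1)^{1/2}<\frac14$. Hence $P_{+1}$ and $P_{-1}$ are within $1/2$ of each other, and any test of $\sigma$ has average error probability at least $1/4$.

The lag-two parameter vectors do not depend on $\gamma$, and those for $\sigma=1$ and $\sigma=-1$ are at distance $2\beta\sqrt{T-2}$. Choosing the one nearer to $\check\theta$ defines a test. It follows that, for some $(\sigma,\gamma)$, with probability at least $1/4$,
$$\|\check\theta-\theta\|_2^2\ge(T-2)\beta^2\ge\frac{cn^2\log^2p}{N^2T}.\qquad□$$

On $\mathcal C_n$, the largest values of $h$ and $\nu^2$ are of order $n/T$ and $n$, and $w_{\min}=2$. The minimax rate therefore changes at $Nw_{\min}\asymp\nu^2\log M$, which is the threshold given for (15). The second term can dominate even where consistent estimation is possible. For $n=T^2$ and $N\asymp n^{7/8}\log p$, the two terms of $\psi$ are of order $n^{-3/8}$ and $n^{-1/4}$.

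## 5 Conclusions

In this paper, we have quantified the benefit of known equality constraints in a sparse GGM with bounded eigenvalues. Once $Nw_{\min}\ge\nu^2L$, an active parameter shared by $w_m$ entries contributes only $L/(Nw_m)$ to the bound on the squared error. This is optimal up to the logarithm for every support. Below that sample size, Theorem 1 remains valid with a second term, and a factorial model shows that this term cannot be reduced in general. We do not claim that it is sharp for each individual model. Our polynomial-time guarantee requires $N\gtrsim d^2\log^2(eK)$, and it remains open whether (6) can be attained efficiently at every sample size.

## Appendix

### Concentration of the trilinear remainder

The proof of Theorem 1 needs a uniform bound in which two dimensions enter the second-order term through their geometric mean. A direct union bound with the Hanson–Wright inequality would give their maximum. We instead control a quadratic form in $z$ through the norm of a linear image of $z$, an idea also used in the chaos bounds of Krahmer et al. (2014).

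**Lemma A.1.** *For a standard normal vector $z$ and any square matrix $A$,*
$$E\exp\left\{z^\top Az-\operatorname{tr}A-\|A^\top z\|_2^2\right\}\le\exp\left(5\|A\|_F^2\right).$$

*Proof.* For $0\le t\le1$, let $P_t=I-t(A+A^\top)+2AA^\top$. For a unit vector $v$,
$$v^\top P_tv\ge1-2\|A^\top v\|_2+2\|A^\top v\|_2^2\ge\tfrac12 .$$
With $f(t)=-\log\det P_t$, the expectation equals $\exp\{f(1)/2-\operatorname{tr}A\}$. Clearly $f(0)\le0$.

The eigenvalues of $I-P_0^{-1}$ are $2\lambda^2/(1+2\lambda^2)\le\lambda$, where $\lambda$ runs over the singular values of $A$. Hence
$$f'(0)=2\operatorname{tr}(P_0^{-1}A)\le2\operatorname{tr}A+2\|A\|_F^2 .$$
Finally, $f''(t)\le\|P_t^{-1}\|^2\|A+A^\top\|_F^2\le16\|A\|_F^2$. Taylor's formula gives $f(1)\le2\operatorname{tr}A+10\|A\|_F^2$. □

**Lemma A.2.** *Assume (3). Let $\mathcal A_1$, $\mathcal A_2$ and $\mathcal V$ be fixed linear spaces of symmetric $K\times K$ matrices. Let $x\ge\max(1,\dim\mathcal V)$ and $\tau_i^2=(\dim\mathcal A_i+x)/N$. With probability at least $1-2e^{-x}$, for all $H_1\in\mathcal A_1$, $H_2\in\mathcal A_2$ and $V\in\mathcal V$,*
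$$|\operatorname{tr}(H_1VH_2W)|\le56b\,\|H_1\|\,\|H_2\|\left\{(\tau_1+\tau_2)\|V\|_F+\tau_1\tau_2\|V\|\right\}.$$

*Proof.* By transposition, we may assume that $\tau_1\le\tau_2$. Equip $\mathcal A_1$ and $\mathcal A_2$ with the spectral norm, and $\mathcal V$ with the norm $\|V\|_F+\tau_1\|V\|$. The unit ball of an $r$-dimensional normed space has a $1/6$-net with at most $13^r\le e^{3r}$ points. Choose such a net in each space. By trilinearity and the symmetry of the balls, the supremum of $|\operatorname{tr}(H_1VH_2W)|$ over the three balls is at most twice the maximum of $\operatorname{tr}(H_1VH_2W)$ over the nets.

Stack the vectors $(\Sigma^\star)^{-1/2}Y_i$ into a standard normal vector $z$. For net points $H_1$, $V$ and $H_2$, put
$$F=b^{-1/2}I_N\otimes\{(\Sigma^\star)^{1/2}H_1V\},\qquad H=b^{-1/2}I_N\otimes\{H_2(\Sigma^\star)^{1/2}\}.$$
Then $\|F\|_F^2\le N$, $\|F\|\le1/\tau_1$, $\|H\|\le1$ and
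$$N\operatorname{tr}(H_1VH_2W)=b\{z^\top FHz-\operatorname{tr}(FH)\}.$$

Gaussian concentration gives $\|F^\top z\|_2\le\|F\|_F+\|F\|\sqrt{2y}$, except with probability $e^{-y}$. Take $y=4N\tau_1^2$. The matrix $F$ depends only on $(H_1,V)$, and there are at most $\exp(3N\tau_1^2)$ such pairs. Thus $\|F^\top z\|_2\le4\sqrt N$ for all of them, except with probability $e^{-x}$.

Next apply Lemma A.1 to $A=\tau_2FH$. By Markov's inequality,
$$\tau_2\{z^\top FHz-\operatorname{tr}(FH)\}\le\tau_2^2\|F^\top z\|_2^2+5N\tau_2^2+7N\tau_2^2,$$
except with probability $\exp(-7N\tau_2^2)$. There are at most $\exp(6N\tau_2^2)$ triples, so this holds for all of them, except with probability $e^{-x}$.

On both events, $\operatorname{tr}(H_1VH_2W)\le28b\tau_2$ on the nets. The supremum over the balls is therefore at most $56b\tau_2$, and homogeneity completes the proof. □
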